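# Proper Efficiency and the Number of Efficient Solutions in Vector Maximization with Respect to Cones

Claude

*Autonomous unpublished manuscript*

Consider a vector maximization problem with a compact outcome set and a pointed, closed convex domination cone with nonempty interior. Without convexity or smoothness, we show that three counts have leading terms given by explicit integrals over the outcomes that are properly efficient in Benson's sense. The first is the number of efficient points in a large random sample, drawn from a bounded density with positive trace on the properly efficient set. The second is the size of a smallest ε-approximation. The third, for rational polyhedral cones, is the largest number of efficient outcomes in integer-valued problems that approximate the given one after rescaling. Improperly efficient points contribute nothing to these terms, even when they have positive area. We also find the limiting distribution of the trade-off bounds in the sample. For polyhedral cones, free disposal and a continuous positive density, we prove a central limit theorem with no further condition on the frontier.

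## 1. Introduction

Let $p\ge2$ and $d=p-1$. Throughout, $S\subseteq\mathbf R^p$ is a pointed, closed convex cone with nonempty interior, $S^*$ is its dual cone, and $y\le z$ means $z-y\in S$. We study the problem

$$\text{maximize } f(x)\ \text{ with respect to } S,\qquad x\in X, \tag{VMP}$$

where the outcome set $Y=f(X)\subseteq\mathbf R^p$ is nonempty and compact. A point $y\in Y$ is *efficient* if $Y\cap(y+S)=\{y\}$. Put $V=Y-S$.

**Definition 1.1** (Benson [7]). A point $y\in Y$ is *properly efficient* if the closed cone generated by $V-y$ meets $S$ only at $0$. The set of these points is denoted by $P$.

Geoffrion [11], Borwein [8] and Benson set the other efficient points aside because their trade-offs are unbounded. Benson's definition expresses this for general cones and without concavity. How much of the problem is lost in this way? It is known that $P$ is dense in the efficient set [13]. Nevertheless, the improperly efficient points can make up most of the area of that set, or all of it.

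In practice one deals with finitely many solutions, obtained by sampling, approximation or rounding. We show that when solutions are counted in these ways, $P$ supplies the entire leading term. Let $\sigma$ be $d$-dimensional Hausdorff measure and $n$ the outer unit normal of $V$. For $S=\mathbf R^p_+$ the results are as follows.

1. Draw $N$ outcomes from a bounded density with support $Y$ and positive trace $w_0$ on $P$. The number of efficient ones, divided by $N^{d/p}$, converges in mean to
$$\Gamma(1+1/p)\int_P w_0^{d/p}\,(p!\,n_1\cdots n_p)^{1/p}\,d\sigma .$$
2. The least number of outcomes needed to dominate $Y$ to within $\varepsilon$ in each criterion, multiplied by $\varepsilon^d$, converges to
$$d!\,\theta\int_P\frac{n_1\cdots n_p}{(n_1+\cdots+n_p)^d}\,d\sigma ,$$
where $\theta$ is the translative covering density of a $d$-simplex.
3. If sets $Z_k\subseteq k^{-1}\mathbf Z^p$ converge to $Y$ in the Hausdorff metric, then $Z_k$ has at most $k^d\big(\int_P\min_i n_i\,d\sigma+o(1)\big)$ efficient points. When the lattices may be translated, the bound still holds and is attained for every $Y$.

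Each constant is positive exactly when $\sigma(P)>0$.

The first count goes back to Barndorff-Nielsen and Sobel [5]. Planar regions were treated in [3, 4, 10], and Baryshnikov [6] proved central limit theorems for cone-extremal points in homogeneous models. The closest result in general dimension is due to Yukich [20]; see also [16]. He obtained the mean in item 1, the variance and asymptotic normality for smooth frontiers whose slopes stay away from zero and infinity. That hypothesis makes the whole frontier uniformly properly efficient. Here we remove both smoothness and properness as hypotheses, and $P$ appears instead in the conclusion. Our model for such an extension is Schütt's theorem [19] on random polytopes in arbitrary convex bodies.

For the second count, the worst-case order $\varepsilon^{-d}$ follows from the grid argument of Papadimitriou and Yannakakis [17]. For smooth bicriteria frontiers and a different measure of quality, a limiting density was found in [2]. Our proof adapts the localization method of quantization and covering theory [1, 12].

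Section 2 identifies $P$, up to a null set, by its normals. Section 3 treats random samples and their trade-off bounds, and Section 4 gives the central limit theorem. Section 5 treats the other two counts. Section 6 states what remains unproved.

## 2. Proper Efficiency on the Frontier

We write $|A|$ for Lebesgue measure and $B(y,\rho)$ for a ball. The letters $c,C$ denote positive constants which may change from line to line.

Fix a unit vector $e\in\operatorname{int}S\cap\operatorname{int}S^*$; one exists by the separation theorem. Write points of $\mathbf R^p$ as $(x,t)$, with $x\in e^\perp\cong\mathbf R^d$ and $t$ the coordinate along $e$. Let $\pi(x,t)=x$. Then
$$S=\{(v,t)\mid t\ge\gamma(v)\},$$
where $\gamma$ is a *gauge*, that is, a finite sublinear function which is positive away from $0$. Put
$$g(x)=\max\{t-\gamma(u-x)\mid (u,t)\in Y\},\qquad \hat x=(x,g(x)).$$
The function $g$ is Lipschitz, $V$ is its hypograph, and the *frontier* $\partial V$ is its graph. Define
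$$D(x,u)=g(x)+\gamma(u-x)-g(u)\ge0 .$$
Then $\hat x\le\hat u+te$ if and only if $D(x,u)\le t$. If $u'$ lies on the segment $[x,u]$, then
$$D(x,u)=D(x,u')+D(u',u)\ge D(x,u'). \tag{2.1}$$

By Rademacher's theorem, $g$ is differentiable almost everywhere. At a point of differentiability put
$$\nu(x)=(-\nabla g(x),1),\qquad \gamma_x(v)=\gamma(v)-\langle\nabla g(x),v\rangle .$$
Since $D(x,x+v)=\gamma_x(v)+o(\|v\|)$, we have $\gamma_x\ge0$. Thus $\nu(x)\in S^*$, and $\nu(x)\in\operatorname{int}S^*$ exactly when $\gamma_x$ is a gauge. If $\phi$ is positively homogeneous of degree one, then $\phi(n)\,d\sigma=\phi(\nu)\,dx$. We use this without further comment.

For a displacement $(v,t)$, call $t$ its gain and $\gamma(v)-t$ its loss. For $0<M<\infty$, the displacements whose gain is at least $M$ times their loss form the cone
$$S_M=\Big\{(v,t)\ \Big|\ t\ge\frac{M}{M+1}\,\gamma(v)\Big\}.$$
These are dilating cones in the sense of Henig [13]. Put $S_\infty=S$.

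**Definition 2.1.** The *trade-off bound* of a point $y$ in a set $Z$ is
$$M_Z(y)=\inf\{M\in(0,\infty)\mid Z\cap(y+\operatorname{int}S_M)=\varnothing\}.$$

For the orthant, with $e$ parallel to $(1,\dots,1)$, this bounds the ratio of the average change in the criteria to the largest decrease. Since $\operatorname{int}S_M+S\subseteq\operatorname{int}S_M$, we have $M_Y=M_V$.

**Lemma 2.1.**

(i) *A point $y\in Y$ belongs to $P$ if and only if $M_Y(y)<\infty$.*

(ii) *If $g$ is differentiable at $x$, then $\hat x\in P$ if and only if $\nu(x)\in\operatorname{int}S^*$.*

(iii) *Let $M_Y(y)<M\le\infty$. As $\zeta$ ranges over a bounded set and $h$ over $(0,\infty)$, the sets $(\zeta+S_M)\cap h^{-1}(V-y)$ remain in a fixed ball.*

*Proof.* (i) If $V-y$ misses $\operatorname{int}S_M$, so does the closed cone it generates, and $S\setminus\{0\}\subseteq\operatorname{int}S_M$. Conversely, if $z_k\in(V-y)\cap\operatorname{int}S_k$ for every $k$, then $z_k/\|z_k\|$ has a cluster point in $S$.

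(ii) Suppose $\gamma_x(v)=0$ for some $v\ne0$. Then $(v,\gamma(v))\in S$ is tangent to the frontier at $\hat x$, so $\hat x\notin P$.

Otherwise $D(x,u)\ge c\|u-x\|$ on some ball $B(x,\rho)$. By (2.1),
$$D(x,u)\ge c\min\{\|u-x\|,\rho\}\quad\text{for all }u. \tag{2.2}$$
A point $(u,t)\in Y$ attaining the maximum in $g(x)$ has $D(x,u)=0$. Hence $u=x$ and $\hat x\in Y$. As $Y$ is bounded, (2.2) gives $\kappa<1$ such that $t-g(x)\le\kappa\gamma(u-x)$ for all $(u,t)\in Y$. Now apply (i).

(iii) Let $\kappa=M/(M+1)$, with $\kappa=1$ if $M=\infty$, and let $\zeta=(v_0,t_0)$. For some $\kappa'<\kappa$, every point $(v,t)$ of the set in question satisfies
$$t_0+\kappa\gamma(v)-\kappa\gamma(v_0)\le t\le\kappa'\gamma(v).$$
This bounds $v$ and $t$. ∎

Part (i) is a form of Henig's characterization [13]. For compact $Y$, Borwein's local definition selects the same points as Definition 1.1. The number $M_Y(y)$, however, depends on distant outcomes, as Benson's projecting cone does. It is this global number that will appear in Theorem 3.2.

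Call $x$ *regular* if $g$ is differentiable at $x$ and $\hat x\in P$. The next lemma will be used to show that certain limiting measures are concentrated on $P$.

**Lemma 2.2.** *Let $\omega$ be a finite Borel measure on $\partial V$, and let $\mathcal Q$ be a nonempty family of nonempty bounded open subsets of $\mathbf R^p$. Suppose that*
$$\omega(z+\rho Q)\le c_Q\,\rho^d\qquad(z\in\mathbf R^p,\ \rho>0,\ Q\in\mathcal Q),$$
*with $c_Q<\infty$. Then $d\omega=a\,d\sigma$, where for $\sigma$-almost every $y$,*
$$a(y)\,\sigma\big((z+Q)\cap n(y)^\perp\big)\le c_Q\qquad(z\in\mathbf R^p,\ Q\in\mathcal Q).$$

*Proof.* Balls of radius $\rho$ have mass at most $C\rho^d$. Hence the projection of $\omega$ onto $\mathbf R^d$ has a bounded density, and $d\omega=a\,d\sigma$.

Let $x$ be a Lebesgue point of this density at which $g$ is differentiable. As $\rho\to0$, the measures $A\mapsto\rho^{-d}\omega(\hat x+\rho A)$ converge vaguely to $a(\hat x)\sigma$ on $n(\hat x)^\perp$. Each gives mass at most $c_Q$ to the open set $z+Q$, and so does the limit. ∎

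## 3. Efficient Points of a Random Sample

Let $\mu$ be a probability measure with support $Y$ and density $w\le W$. Let $Z_N$ consist of $N$ independent points with law $\mu$.

For $0<M\le\infty$, let $\Phi_N^M$ be the measure that puts mass $N^{-d/p}$ at each $z\in Z_N$ for which $z+S_M$ contains no other sample point. Thus $\Phi_N^\infty$ counts the efficient points of $Z_N$. For finite $M$, almost surely, $\Phi_N^M$ counts those whose trade-off bound in $Z_N$ is at most $M$. Put
$$\chi_M(n)=|\{s\in S_M\mid\langle n,s\rangle\le1\}|,\qquad \chi=\chi_\infty .$$
The number $\chi(n)$ is finite exactly when $n\in\operatorname{int}S^*$. By Lemma 2.1, up to null sets, $\chi(n)^{-1/p}$ is positive on $P$ and zero on the rest of the frontier. For the orthant, $\chi(n)^{-1}=p!\,n_1\cdots n_p$.

The first theorem requires nothing further of the density.

**Theorem 3.1.** *The mean measures $\mathbb E\Phi_N^\infty$ have bounded total mass. Each weak limit point $\omega$ is concentrated on $P$ and satisfies*
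$$d\omega\le16p^2\,W^{d/p}\,\chi(n)^{-1/p}\,d\sigma .$$

*Proof.* Call disjoint sets $A_1,A_2,\dots$ a *chain* if each point of $A_i$ dominates each point of $A_j$ whenever $i<j$. Suppose that $m_j=N\mu(A_j)\le a$ for all $j$. The expected number of efficient sample points in the chain is at most
$$\sum_jm_j\exp\Big(1-\sum_{i<j}m_i\Big)\le\exp(1+a)\sum_jm_j\exp\Big(-\sum_{i\le j}m_i\Big)\le\exp(1+a). \tag{3.1}$$

Let $Q$ be an open parallelotope with independent edge vectors $s_1,\dots,s_p\in S$. Divide it into $k^p$ congruent cells, where $k=\lceil(NW|Q|)^{1/p}\rceil$. The cells along each diagonal form a chain, a device familiar from random orders [9]. There are at most $pk^d$ diagonals. By (3.1), the expected number of efficient sample points in $Q$ is at most $8pk^d$. This bounds the total mass and gives
$$\omega(Q)\le8p\,(W|Q|)^{d/p}. \tag{3.2}$$

If $z\in\operatorname{int}V$, then $z+\operatorname{int}S$ contains a point of $Y$. Hence $\mu(z'+S)\ge c>0$ for all $z'$ near $z$, and the expected number of efficient sample points near $z$ is at most $N(1-c)^{N-1}$. Therefore $\omega$ is concentrated on $\partial V$.

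Apply Lemma 2.2 to (3.2), and let $a$ be the density of $\omega$ at a point with normal $n$ where its conclusion holds. Choose the edges $s_i$ in
$$A_R=\{s\in S\mid\langle n,s\rangle\le1,\ \|s\|\le R\}$$
so as to maximize $|Q|$. By Cramer's rule, $A_R\subseteq\{\sum t_is_i\mid -1\le t_i\le1\}$, so $|Q|\ge2^{-p}|A_R|$.

The width of $Q$ in direction $n$ is at most $p$. Thus some section of $Q$ parallel to $n^\perp$ has area at least $|Q|/p$, and
$$a\le8p^2W^{d/p}|Q|^{-1/p}\le16p^2W^{d/p}|A_R|^{-1/p}.$$
Let $R\to\infty$ and use Lemma 2.1(ii). ∎

To obtain an exact limit, we need a hypothesis only on $P$.

**Definition 3.1.** The density $w$ has *positive trace* $w_0$ on $P$ if, for $\sigma$-almost every $y\in P$, we have $w_0(y)>0$ and
$$\rho^{-p}\int_{V\cap B(y,\rho)}|w(z)-w_0(y)|\,dz\to0\qquad(\rho\to0).$$

We say that $Y$ has *free disposal* if $Y=V\cap(r+S)$ for some $r$. A density that is continuous and positive on such a set has positive trace. Indeed, $Y$ and $V$ agree inside $r+S$. Moreover $P\cap\partial(r+S)$ is null, because two Lipschitz graphs have the same tangent plane at almost every common point, and a tangent plane of $r+S$ contains a direction of $S$.

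The same conclusion holds if $Y$ is the closure of a Lipschitz domain. In that case $Y$ and $V$ both have Lebesgue density $1/2$ at almost every point of $P$.

**Theorem 3.2.** *Suppose that $w$ has positive trace $w_0$ on $P$, and put $P_M=\{y\in Y\mid M_Y(y)<M\}$. For $M=\infty$, and for all but countably many finite $M$, every continuous function $\varphi$ satisfies*
$$\int\varphi\,d\Phi_N^M\ \longrightarrow\ \Gamma(1+1/p)\int_{P_M}\varphi\;w_0^{d/p}\,\chi_M(n)^{-1/p}\,d\sigma\quad\text{in }L^1. \tag{3.3}$$

*Proof.* Exclude the countably many finite $M$ for which $\sigma\{y\in P\mid M_Y(y)=M\}>0$. We may assume that $\varphi\ge0$. Put $h=N^{-1/p}$ and $I=[-\frac12,\frac12]^d$. Let $\xi_N^M(x)$ be the number of points counted by $\Phi_N^M$ in the column $(x+hI)\times\mathbf R$.

*Step 1. Reduction to columns over $P$.* The measure $\xi_N^M\,dx$ is the projection of $\Phi_N^M$, averaged over translations in $hI$. By Theorem 3.1, the mean mass at any fixed positive distance from $\partial V$ tends to zero. Uniform continuity therefore gives
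$$\int\varphi\,d\Phi_N^M-\int\varphi(\hat x)\,\xi_N^M(x)\,dx\to0\quad\text{in }L^1 .$$

Cut a column into boxes of height $h\max_{2I}\gamma$. Alternate boxes form two chains, so (3.1) gives
$$\mathbb E\xi_N^M(x)\le\mathbb E\xi_N^\infty(x)\le C\quad\text{for all }x,N. \tag{3.4}$$
These functions vanish outside a fixed bounded set. By Theorem 3.1, every weak* limit of $\mathbb E\xi_N^\infty$ in $L^\infty$ vanishes almost everywhere outside $\pi P$. Hence the integral of $\mathbb E\xi_N^\infty$ over the complement of $\pi P$ tends to zero.

*Step 2. The mean in one column.* Let $x$ be regular, with trace $a=w_0(\hat x)>0$. Put $\nu=\nu(x)$ and $H=\{\zeta\mid\langle\nu,\zeta\rangle\le0\}$. We have
$$\mathbb E\xi_N^M(x)=\int_{I\times\mathbf R}w(\hat x+h\zeta)\,\big[1-\mu(\hat x+h\zeta+S_M)\big]^{N-1}d\zeta. \tag{3.5}$$
Differentiability and the trace condition show that $w(\hat x+h\,\cdot)\to a1_H$ locally in $L^1$. They also give $\mu(B(\hat x,\rho))\ge c\rho^p$ for $\rho$ in any bounded range.

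Write $\zeta=(v,t)$. The integrand of (3.5) vanishes for $t>C$. For $t<-C$, the cone $\hat x+h\zeta+S$ contains $B(\hat x,ch|t|)$, so the integrand is at most $C\exp(-c|t|^p)$. It is therefore enough to consider bounded $\zeta$.

If $M<M_Y(\hat x)$, then $\hat x+\operatorname{int}S_M$ contains a point of $Y$. The measure in (3.5) then stays away from zero, and $\mathbb E\xi_N^M(x)\to0$.

If $M>M_Y(\hat x)$, let $\tau=-\langle\nu,\zeta\rangle>0$. Lemma 2.1(iii) gives
$$N\mu(\hat x+h\zeta+S_M)\to a\,|(\zeta+S_M)\cap H|=a\chi_M(\nu)\tau^p .$$
Consequently $\mathbb E\xi_N^M(x)$ tends to
$$b(x)=\int_0^\infty a\exp(-a\chi_M(\nu)\tau^p)\,d\tau=\Gamma(1+1/p)\,a^{d/p}\chi_M(\nu)^{-1/p}.$$
By (3.4) and bounded convergence, the means in (3.3) converge, and the columns outside $\pi P_M$ are negligible.

*Step 3. Concentration.* Let $\xi_{N,T}(x)$ count only those points of $\xi_N^M(x)$ with $|t|\le T$. Its second moment is bounded uniformly in $x$ and $N$. For almost every $x\in\pi P_M$, its mean tends to a number $b_T(x)$, and $b_T(x)\uparrow b(x)$ as $T\to\infty$.

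Take two distinct such points $x,x'$, and let $z,z'$ lie in their truncated columns. By Lemma 2.1(iii), the sets $V\cap(z+S_M)$ and $V\cap(z'+S_M)$ are disjoint for large $N$. Given sample points at $z$ and $z'$, both are counted with probability at most
$$[1-\mu(z+S_M)-\mu(z'+S_M)]^{N-2}.$$
Step 2 now gives
$$\limsup_N\mathbb E[\xi_{N,T}(x)\xi_{N,T}(x')]\le b_T(x)b_T(x').$$
Integrating over $x$ and $x'$, we find that the variance of $\int_{\pi P_M}\varphi(\hat x)\xi_{N,T}(x)\,dx$ tends to zero. The part removed by truncation is nonnegative, and its mean tends to $\int_{\pi P_M}\varphi(\hat x)(b-b_T)\,dx$. Let $T\to\infty$. ∎

In a finite set every efficient point is properly efficient, but the trade-off bounds might grow with the size of the set. The theorem shows that for most efficient points they do not.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, suppose that $\sigma(P)>0$. For all but countably many $M$, the proportion of efficient sample points with trade-off bound at most $M$ converges in probability to*
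$$\int_{P_M}w_0^{d/p}\chi_M(n)^{-1/p}\,d\sigma\Big/\int_Pw_0^{d/p}\chi(n)^{-1/p}\,d\sigma .$$
*This ratio tends to $1$ as $M\to\infty$.*

*Proof.* Take $\varphi=1$ in (3.3). As $M\to\infty$, we have $P_M\uparrow P$, and $\chi_M(n)\downarrow\chi(n)$ for $n\in\operatorname{int}S^*$. Apply monotone convergence. ∎

**Example.** Let $S=\mathbf R^2_+$ and
$$Y=\{(y_1,y_2)\mid0\le y_1\le1,\ 0\le y_2\le G(y_1)\},$$
where $G$ is continuous and strictly decreasing and $G(1)=0$. The whole graph of $G$ is efficient. For a uniform sample, the expected number of efficient points is
$$\sqrt N\,\Big(\sqrt{\frac{\pi}{2|Y|}}\int_0^1\sqrt{-G'}+o(1)\Big).$$

If $G$ is smooth and $G'$ vanishes exactly on a Cantor set of positive measure, the improperly efficient points have positive length. The limiting distribution of the efficient sample points nevertheless gives them no mass. If $G'=0$ almost everywhere, the efficient curve has length $2$, but $\sigma(P)=0$. By Theorem 3.1, the expected count is then $o(\sqrt N)$ for every bounded density with support $Y$.

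## 4. A Central Limit Theorem

Let $K_N$ be the number of efficient points of $Z_N$. Near an improperly efficient point, one outcome can dominate competitors at distances far greater than $N^{-1/p}$. Theorem 3.1 does not control the resulting fluctuations. For polyhedral cones we show that they too are negligible.

**Theorem 4.1.** *Suppose that $S$ is polyhedral, that $Y$ has free disposal, and that $w$ is continuous and positive on $Y$. There is a positive function $\psi$ on $\operatorname{int}S^*$, depending only on $S$, such that $N^{-d/(2p)}(K_N-\mathbb EK_N)$ converges in distribution to the centered normal law with finite variance*
$$\Sigma^2=\int_Pw^{d/p}\,\psi(n)\,d\sigma .$$
*In particular, the limit is nondegenerate if and only if $\sigma(P)>0$.*

*Proof.* Put $h=N^{-1/p}$. We first use a Poisson sample with intensity $\lambda=N\mu$. Let $K(A)$ be the number of its efficient points that lie in $A$, and let $K=K(Y)$. Write
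$$q(z)=\lambda(z+S),\qquad q(z,z')=\lambda\big((z+S)\cap(z'+S)\big),$$
$$k(z,z')=\exp\big(-q(z)-q(z')\big)\big[\exp q(z,z')-1\big].$$
Since $q(z,z')\le\min\{q(z),q(z')\}$,
$$0\le k(z,z')\le q(z,z')\exp\big(-\tfrac12q(z)-\tfrac12q(z')\big). \tag{4.1}$$

The Mecke formula [15, Chapter 4] gives $\mathbb EK(A)=\int_A\exp(-q)\,d\lambda$. It also expresses $\mathbb E[K(A)(K(A)-1)]$ as the integral of $\exp(-q(z)-q(z')+q(z,z'))$ over the incomparable pairs in $A\times A$. Therefore
$$\operatorname{Var}K=\int(1-2q)\exp(-q)\,d\lambda+\iint k\,d\lambda\,d\lambda, \tag{4.2}$$
$$\operatorname{Var}K(A)\le\int_A\exp(-q)\,d\lambda+\int_A\int_Ak\,d\lambda\,d\lambda. \tag{4.3}$$
The term $-2q$ accounts for comparable pairs.

*Step 1. A bound that does not depend on the shape of the frontier.* Parametrize $Y$ by $y=\hat x-h\tau e$, with $x\in\pi Y$ and $\tau\ge0$. Then $d\lambda=h^{-d}w\,dx\,d\tau$.

If $s\in S$ and $z=y-hs\in Y$, free disposal places the order interval $[z,\hat x]$ in $Y$. Hence
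$$q(z)\ge c\,\big|[0,s+\tau e]\big|,\qquad\text{and in particular}\quad q(y)\ge c\tau^p. \tag{4.4}$$
We claim that, for each $c>0$, the function
$$G(\tau)=\int_S\exp\big(-c\,|[0,s+\tau e]|\big)\,ds$$
belongs to $L^2(0,\infty)\cap L^3(0,\infty)$.

Divide $S$ into finitely many simplicial cones. Suppose $s=\sum t_is_i$ lies in the one with generators $s_1,\dots,s_p$. Then $[0,s+\tau e]$ contains
$$[0,\tau e]+\Big\{\sum a_is_i\ \Big|\ 0\le a_i\le t_i\Big\},$$
and $[0,\tau e]$ contains a translate of the parallelotope with edges $c\tau s_i$. Thus $|[0,s+\tau e]|\ge c\prod_i(t_i+\tau)$.

For each $\alpha>0$ we have $\exp(-cu)\le C_\alpha u^{-1-\alpha}$. Integrating over the $t_i$ gives $G(\tau)\le C_\alpha\tau^{-p\alpha}$. Taking $\alpha$ small for $\tau\le1$ and large for $\tau>1$ proves the claim.

*Step 2. The variance.* By Fubini's theorem, the double integral in (4.2) equals $\int L\,d\lambda$, where
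$$L(y)=\iint_{z,z'\le y}\frac{k(z,z')}{q(z,z')}\,d\lambda(z)\,d\lambda(z').$$
Substitute $z=y-hs$ and $z'=y-hs'$, and multiply (4.2) by $h^d$. By (4.1), (4.4) and $G\in L^2$, the integrands in $(x,\tau)$ and $(x,\tau,s,s')$ have integrable majorants independent of $N$. It remains to find their pointwise limits.

Suppose that $g$ is differentiable at $x$ but $x$ is not regular. The sets $h^{-1}(V-\hat x)$ converge locally to a half-space with $\chi(\nu(x))=\infty$. If $y\in Y$, then $q(y)\ge ch^{-p}|V\cap(y+S)|$, which tends to infinity for fixed $\tau>0$. Since $q(z),q(z')\ge q(y)$, both integrands tend to zero.

For almost every regular $x$, the point $\hat x$ is interior to $r+S$. By Lemma 2.1(iii), the integrands then converge to those of the model in which $\lambda$ is $w(\hat x)$ times Lebesgue measure on the tangent half-space.

Accordingly, compute $q$ and $L$ for Lebesgue measure on $\{\langle n,\cdot\rangle\le0\}$. Choose $y_\tau$ with $\langle n,y_\tau\rangle=-\tau$, and define
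$$\psi(n)=\int_0^\infty\big[(1-2q)\exp(-q)+L\big](y_\tau)\,d\tau .$$
This function is finite and homogeneous of degree one. Since $q(y_\tau)=\chi(n)\tau^p$,
$$\psi(n)=\Big(1-\frac2p\Big)\Gamma(1+1/p)\,\chi(n)^{-1/p}+\int_0^\infty L(y_\tau)\,d\tau>0 .$$
Multiplying the intensity by $a$ multiplies the contribution by $a^{d/p}$. Dominated convergence therefore gives $h^d\operatorname{Var}K\to\Sigma^2<\infty$.

*Step 3. Removal of long-range dependence.* For $A\subseteq Y$ put
$$J(A)=h^d\int_A\exp(-q/4)\,d\lambda,\qquad R_A(y)=\int_{A\cap(y-S)}\exp(-q/2)\,d\lambda .$$
By (4.1), the double integral in (4.3) is at most $\int R_A^2\,d\lambda$. Step 1 gives $R_A(y)\le WG(\tau)$, so $h^d\int R_A^3\,d\lambda\le C$. Also,
$$h^d\int R_A\,d\lambda=h^d\int_Aq\exp(-q/2)\,d\lambda\le4J(A).$$
The Cauchy–Schwarz inequality now yields
$$h^d\operatorname{Var}K(A)\le J(A)+C\,J(A)^{1/2}. \tag{4.5}$$

Let $A_T=\{y\in Y\mid V\cap(y+S)\subseteq B(y,Th)\}$. In the coordinates $(x,\tau)$, the integrand of $J(Y\setminus A_T)$ is at most $W\exp(-c\tau^p)$. For almost every nonregular $x$ it tends to zero, as in Step 2. For regular $x$, Lemma 2.1(iii) shows that it vanishes for all $N$ once $T$ is large, depending on $x$ and $\tau$. Thus (4.5) gives
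$$\lim_{T\to\infty}\limsup_{N\to\infty}h^d\operatorname{Var}\big(K-K(A_T)\big)=0. \tag{4.6}$$

*Step 4. Normality.* Fix $T$ and partition space into cubes of side $h$. The set $A_T$ lies within $Th$ of the frontier, so it meets $O(h^{-d})$ cubes. The contribution of one cube to $K(A_T)$ is at most a Poisson variable with mean at most $W$. Families of cubes more than $2Th$ apart contribute independently.

A joint cumulant vanishes when its variables split into two independent families. Hence each cumulant of $K(A_T)$ is $O(h^{-d})$, and the cumulants of $h^{d/2}K(A_T)$ of order at least three tend to zero. After centering, this variable therefore has a normal limit along every subsequence on which its variance converges. By (4.6) and Step 2, $h^{d/2}(K-\mathbb EK)$ converges to the centered normal law with variance $\Sigma^2$.

*Step 5. Fixed sample size.* Add sample points one at a time. The new point may be efficient, and it may dominate points that were efficient before. Writing $u(z)=\mu(z+S)$, we obtain for $j\ge2$
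$$\mathbb E|K_{j+1}-K_j|\le\int\big[(1-u)^j+ju(1-u)^{j-1}\big]d\mu\le C\int\exp(-ju/4)\,d\mu\le Cj^{-1/p},$$
where the last inequality follows from (4.4).

Let $N'$ be an independent Poisson variable with mean $N$. The event $N'<N/2$ has exponentially small probability, so
$$\mathbb E|K_{N'}-K_N|=O(N^{1/2-1/p})=o(N^{d/(2p)}).$$
Since $K_{N'}$ has the law of $K$, the theorem follows. ∎

## 5. Approximations and Integer-Valued Criteria

**Definition 5.1.** A set $A\subseteq Y$ is an *$\varepsilon$-approximation* if $Y\subseteq A+\varepsilon e-S$. Let $m(\varepsilon)$ be the least cardinality of such a set.

We use the following facts from [18]. For a convex body $\Delta\subseteq\mathbf R^d$, the least number of translates of $\varepsilon\Delta$ that cover the unit cube is asymptotic to $\theta(\Delta)/|\varepsilon\Delta|$ as $\varepsilon\to0$. The covering density $\theta(\Delta)$ is affinely invariant, and lies between $1$ and a constant depending only on $d$.

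For $n\in\operatorname{int}S^*$, let $\theta(n)$ be the covering density of the section $\{s\in S\mid\langle n,s\rangle=1\}$.

**Theorem 5.1.** *For every nonempty compact $Y$,*
$$\lim_{\varepsilon\to0}\varepsilon^d\,m(\varepsilon)=\int_P\frac{\theta(n)}{p\,\chi(n)\,\langle n,e\rangle^d}\,d\sigma. \tag{5.1}$$
*If $A_\varepsilon$ is any smallest $\varepsilon$-approximation, then $\varepsilon^d\sum_{a\in A_\varepsilon}\delta_a$ converges weakly to the measure on $P$ with this density.*

*Proof.* For compact $F\subseteq\mathbf R^d$, let $m(F,\varepsilon)$ be the least size of a set $U\subseteq\mathbf R^d$ of centers such that each $x\in F$ has $D(x,u)\le\varepsilon$ for some $u\in U$.

Every $\hat u$ is dominated by a point of $Y$, and every $(u,t)\in Y$ is dominated by $\hat u$. Hence $m(\varepsilon)=m(\pi Y,\varepsilon)$. Let $m^+(F)$ and $m^-(F)$ be the upper and lower limits of $\varepsilon^dm(F,\varepsilon)$.

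*Step 1. Sets of small measure.* We claim that for compact sets $F_j\subseteq F$,
$$|F\setminus F_j|\to0\quad\Longrightarrow\quad m^\pm(F_j)\to m^\pm(F). \tag{5.2}$$
We use only that $D(x,x)=0$ and that $D$ has a Lipschitz constant $\Lambda$ in its first variable.

Fix $\eta>0$. Centers that serve $F_j$ with accuracy $\varepsilon$ serve its $\eta\varepsilon$-neighborhood with accuracy $(1+\Lambda\eta)\varepsilon$. Add as centers a maximal $\eta\varepsilon$-separated subset of the rest of $F$. The open balls of radius $\eta\varepsilon/2$ about the new centers are disjoint, miss $F_j$, and lie within $\eta\varepsilon$ of $F$. Comparing volumes gives
$$m^\pm(F)\le(1+\Lambda\eta)^d\big(m^\pm(F_j)+C\eta^{-d}|F\setminus F_j|\big).$$
Let $j\to\infty$ and then $\eta\to0$. Since $m^\pm(F_j)\le m^\pm(F)$, this proves (5.2).

*Step 2. A constant gauge.* Suppose temporarily that $D(x,u)=\beta(u-x)$, where $\beta$ is a gauge with unit ball $\Delta$. Put $\Theta(\beta)=\theta(\Delta)/|\Delta|$. As the covering constant of the unit cube, $\Theta$ is increasing in $\beta$ and homogeneous of degree $d$.

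Covering $F$ by cubes gives $m^+(F)\le\Theta(\beta)|F|$. Now take a cube $Q\supseteq F$, and exhaust $Q\setminus F$ in measure by compact sets $F_j'$. By (5.2),
$$\Theta(\beta)|Q|=\lim_jm^-(F\cup F_j')\le m^-(F)+\Theta(\beta)|Q\setminus F|.$$
Thus $m^\pm(F)=\Theta(\beta)|F|$.

*Step 3. The general case.* Put $a(x)=\Theta(\gamma_x)$ at regular points and $a(x)=0$ elsewhere. Fix $0<\eta<1$, and fix a countable family of gauges that is dense for uniform convergence on the unit sphere.

For regular $x$, there are $\beta$ in the family and a rational $\rho>0$ such that
$$(1-\eta)\beta(u-x)\le D(x,u)\le\beta(u-x)\qquad(\|u-x\|\le\rho). \tag{5.3}$$
This implies $(1-\eta)^d\Theta(\beta)\le a(x)\le\Theta(\beta)$.

At any other point of differentiability, $\{\gamma_x\le1\}$ has infinite volume. Choosing $\beta$ slightly above $\gamma_x$, we obtain the right-hand inequality of (5.3) with $\Theta(\beta)\le\eta$.

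Therefore, apart from a set of arbitrarily small measure, $F$ is a finite disjoint union $F'$ of compact pieces $F_i$, each consisting of points of one of these two kinds with a common pair $(\beta_i,\rho_i)$. Step 2 gives
$$m^+(F')\le\sum_i\Theta(\beta_i)|F_i|\le(1-\eta)^{-d}\int_Fa\,dx+\eta|F|.$$

On a regular piece, (2.1) and (5.3) show that, for small $\varepsilon$, the inequality $D(x,u)\le\varepsilon$ forces $\beta_i(u-x)\le\varepsilon/(1-\eta)$. In particular no center serves two regular pieces. Step 2 gives
$$m^-(F')\ge(1-\eta)^d\int_{F'}a\,dx .$$
Apply (5.2) and let $\eta\to0$. We obtain $m^\pm(F)=\int_Fa\,dx$.

For regular $x$, the body $\{\gamma_x\le1\}$ is the projection of the section $\{s\in S\mid\langle\nu,s\rangle=1\}$. Moreover,
$$\chi(\nu)=\int(1-\gamma_x)_+\,dv=|\{\gamma_x\le1\}|/p .$$
Since $\langle\nu,e\rangle=1$, formula (5.1) follows.

*Step 4. Location of the points.* Suppose $x$ lies in a regular piece and $\hat x\le y+\varepsilon e$ with $y\in A_\varepsilon$. Then $y$ is within $O(\varepsilon)$ of $\hat x$. The lower bound of Step 3 thus shows that any weak limit point gives mass at least $\int_Fa\,dx$ to the graph over $F$, for each compact $F\subseteq\pi Y$. Its total mass is $\int a\,dx$, so it is the stated measure. ∎

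Both sides of (5.1) scale in the same way when $e$ is replaced by a positive multiple. This gives item 2 of the Introduction. For three criteria, Januszewski's theorem [14] that $\theta=3/2$ for a triangle makes the coefficient $d!\,\theta$ equal to $3$.

Finally, suppose that $S$ is generated by finitely many integer vectors. For $n\in S^*$ put
$$\ell(n)=\min\{\langle n,s\rangle\mid s\in S\cap\mathbf Z^p,\ s\ne0\}.$$
This is positive exactly when $n\in\operatorname{int}S^*$. For the orthant, $\ell(n)=\min_in_i$.

**Theorem 5.2.** *Let $S$ be generated by finitely many integer vectors. For each $k$, let $Z_k$ be a finite subset of a translate of $k^{-1}\mathbf Z^p$, with $E_k$ efficient points. If $Z_k\to Y$ in the Hausdorff metric, then*
$$\limsup_{k\to\infty}k^{-d}E_k\le\int_P\ell(n)\,d\sigma .$$
*For every nonempty compact $Y$, there is such a sequence for which $k^{-d}E_k$ converges to the right-hand side.*

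*Proof.* Let $s\in S$ be a primitive integer vector. Each line parallel to $s$ contains at most one efficient point. The lattice lines in this direction meet $s^\perp$ in a translated lattice with $k^d\|s\|$ points per unit area. Hence the measures that put mass $k^{-d}$ on the efficient points have bounded total mass. Let $\omega$ be a weak limit point.

If $z\in\operatorname{int}V$, some point of $Y$ lies in $z+\operatorname{int}S$. For large $k$, a point of $Z_k$ therefore dominates a fixed neighborhood of $z$. Thus $\omega$ is concentrated on $\partial V$.

Let $\Delta$ be the open unit ball of $s^\perp$, and let $Q=\Delta+(-R,R)s$. Counting lattice lines gives
$$\omega(z+\rho Q)\le\|s\|\,\sigma(\Delta)\,\rho^d .$$
As $R\to\infty$, the area of $Q\cap n^\perp$ tends to $\|s\|\sigma(\Delta)/\langle n,s\rangle$, read as $\infty$ if $\langle n,s\rangle=0$. By Lemma 2.2, the density of $\omega$ is at most $\langle n,s\rangle$. Minimizing over $s$ and using Lemma 2.1(ii) proves the upper bound.

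For sharpness, take $u$ uniformly distributed in $[0,1]^p$, and put
$$Z_k=\{z\in V\cap k^{-1}(u+\mathbf Z^p)\mid\operatorname{dist}(z,Y)\le k^{-1/2}\}.$$
These sets converge to $Y$ uniformly in $u$, since $S$ has interior points. The mean of $E_k$ is at least $k^p$ times the volume of
$$\{z\in V\mid\operatorname{dist}(z,Y)\le k^{-1/2},\ \ z+s/k\notin V\text{ for all nonzero }s\in S\cap\mathbf Z^p\}.$$

If $x$ is regular and $0<\tau<\ell(\nu(x))$, then $\hat x-\tau e/k$ belongs to this set for large $k$. Indeed, by Lemma 2.1(iii) only finitely many $s$ need be considered, and each satisfies $\langle\nu(x),s\rangle>\tau$. Fatou's lemma gives
$$\liminf_kk^{-d}\,\mathbb EE_k\ge\int_{\pi P}\ell(\nu(x))\,dx .$$
For each $k$, choose a shift $u$ for which $E_k$ is at least its mean. ∎

## 6. Conclusion

Proper efficiency was introduced to exclude solutions with unreasonable trade-offs. The three counts studied here are defined without reference to trade-offs. Yet, under the stated hypotheses, each is governed by a density on the frontier that is positive almost everywhere on $P$ and zero almost everywhere else. Any one of these densities therefore recovers Benson's properly efficient set, up to a set of area zero.

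The results have three limitations. When $\sigma(P)=0$, they show only that the counts are of smaller order, and do not determine that order. When the sampling density vanishes on $P$, Theorem 3.2 does not apply and we have only the upper bound of Theorem 3.1. Finally, polyhedrality is used in Step 1 of Theorem 4.1, and we have not proved a central limit theorem for other cones.

## References

1. A. Anderson, A. Reznikov, O. Vlasiuk, and E. White, Polarization and covering on sets of low smoothness, *Adv. Math.* **410** (2022), 108720.
2. A. Auger, J. Bader, D. Brockhoff, and E. Zitzler, Theory of the hypervolume indicator: Optimal μ-distributions and the choice of the reference point, *in* "Foundations of Genetic Algorithms," ACM, 2009, 87–102.
3. Z.-D. Bai, H.-K. Hwang, W.-Q. Liang, and T.-H. Tsai, Limit theorems for the number of maxima in random samples from planar regions, *Electron. J. Probab.* **6** (2001), no. 3.
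4. A. D. Barbour and A. Xia, The number of two-dimensional maxima, *Adv. Appl. Probab.* **33** (2001), 727–750.
5. O. Barndorff-Nielsen and M. Sobel, On the distribution of the number of admissible points in a vector random sample, *Theory Probab. Appl.* **11** (1966), 249–269.
6. Yu. Baryshnikov, Supporting-points processes and some of their applications, *Probab. Theory Related Fields* **117** (2000), 163–182.
7. H. P. Benson, An improved definition of proper efficiency for vector maximization with respect to cones, *J. Math. Anal. Appl.* **71** (1979), 232–241.
8. J. Borwein, Proper efficient points for maximizations with respect to cones, *SIAM J. Control Optim.* **15** (1977), 57–63.
9. G. Brightwell, Random k-dimensional orders: Width and number of linear extensions, *Order* **9** (1992), 333–342.
10. L. Devroye, Records, the maximal layer, and uniform distributions in monotone sets, *Comput. Math. Appl.* **25** (1993), no. 5, 19–31.
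11. A. M. Geoffrion, Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.* **22** (1968), 618–630.
12. S. Graf and H. Luschgy, "Foundations of Quantization for Probability Distributions," Lecture Notes in Math. 1730, Springer, Berlin, 2000.
13. M. I. Henig, Proper efficiency with respect to cones, *J. Optim. Theory Appl.* **36** (1982), 387–407.
14. J. Januszewski, Covering the plane with translates of a triangle, *Discrete Comput. Geom.* **43** (2010), 167–178.
15. G. Last and M. Penrose, "Lectures on the Poisson Process," Cambridge Univ. Press, Cambridge, 2018.
16. R. Lachièze-Rey, M. Schulte, and J. E. Yukich, Normal approximation for stabilizing functionals, *Ann. Appl. Probab.* **29** (2019), 931–993.
17. C. H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of Web sources, *in* "Proc. 41st Symposium on Foundations of Computer Science," IEEE, 2000, 86–92.
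18. C. A. Rogers, "Packing and Covering," Cambridge Univ. Press, Cambridge, 1964.
19. C. Schütt, Random polytopes and affine surface area, *Math. Nachr.* **170** (1994), 227–249.
20. J. E. Yukich, Surface order scaling in stochastic geometry, *Ann. Appl. Probab.* **25** (2015), 177–210.
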